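# Posterior Dependence between Eigenvalues and Eigenvectors in High-Dimensional Approximate Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate factor model restricts the idiosyncratic covariance only through bounds on its eigenvalues. A truncated inverse-Wishart prior encodes these bounds, and its posterior is sampled by updating the eigenvalues and the eigenvectors in turn. We ask how strongly these two blocks depend on each other, which determines how fast the alternation converges. For every sample size $n$ and dimension $p$, with high probability under the prior predictive distribution, alternation with exact block updates mixes from a warm start in a number of iterations polylogarithmic in $p$. When $p=O(n)$, its spectral gap is at least of order $1/\log^2p$. If the prior is log-concave in the precision matrix, revealing the eigenvectors at most halves the Bayes risk of any function of the eigenvalues. For complex data the spectral gap is at least $1/2$ for every data set, and this constant is sharp. Under a prior without eigenvalue repulsion, by contrast, the risk ratio and the relaxation time can both be at least of order $n$.

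## 1 Introduction

Large economic panels are commonly described by a few latent factors and an error term that is weakly correlated across series. In the approximate factor model of Chamberlain and Rothschild (1983), weak correlation means that the error covariance $\Sigma_e$ has bounded eigenvalues. Kim and Lee (2026) turn this requirement into a prior by restricting an inverse-Wishart distribution to

$$b_0I_p\preceq\Sigma_e\preceq b_1I_p .$$

The restriction is simple in spectral coordinates. Their sampler therefore updates the eigenvalues of $\Sigma_e$ given its eigenvectors, and then the eigenvectors given the eigenvalues. Similar alternations are used for the shrinkage inverse-Wishart (SIW) prior by Berger, Sun and Song (2020) and Kim et al. (2025). The eigenvector step targets a matrix Bingham distribution (Hoff, 2009).

An alternation is slow whenever one block nearly determines some feature of the other. Its rate is exactly the squared maximal correlation between the blocks (Liu, Wong and Kong, 1994). Here there is reason for concern. The eigenvectors carry $p(p-1)/2$ parameters, and once they are known, each eigenvalue has its own $\chi^2_n$ observation. This paper asks how much the eigenvectors reveal about the eigenvalues beyond what the data already reveal.

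We know of no earlier convergence rate for this alternation. Recent bounds for Gibbs samplers concern hierarchical models (Ascolani and Zanella, 2024) or Euclidean coordinate blocks (Ascolani, Lavenant and Zanella, 2024; Goyal, Deligiannidis and Kantas, 2025). Dimension-free gaps in polar coordinates are known for slice sampling (Rudolf and Schär, 2024; see also arXiv:2612.33243), where the radial variable is a scalar.

The closest general result is the bound of Gu, Shi and Tian (2026), which extends that of Chen et al. (2022) for the proximal sampler. In our problem it requires control of the Hessian of the logarithm of an integral over the orthogonal group. The elementary bound on this Hessian gives a relaxation time of order $p^2$ when $n\asymp p$ and the prior is diffuse. We obtain $\log^2p$.

The paper has three parts. The first proves polylogarithmic mixing for real data by applying an isoperimetric inequality for the whole matrix to a function of its eigenvectors. Eigenvectors are unstable where eigenvalues are close, but eigenvalue repulsion makes the conditional law of the eigenvalues rigid in the same directions. The two effects cancel up to a logarithm. The second part gives dimension-free constants: a factor of two for Bayes risks with real data, and a sharp spectral gap of $1/2$ with complex data. The third shows that such constants do not exist for the SIW prior, which removes the repulsion.

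Section 2 describes the model, and Section 3 the prior and the sampler. Section 4 states the results, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Model and Measure of Dependence

### 2.1 Notation

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $|A|$ for the determinant, and $\operatorname{etr}(A)=\exp(\operatorname{tr}A)$. Gradients of functions of symmetric matrices refer to the Frobenius inner product. For $x_1>\dots>x_p$ and $v\in\mathbb R^p$, put

$$r_{ij}=x_i-x_j,\qquad \Delta(x)=\prod_{i<j}r_{ij},\qquad L_x(v)=\sum_{i<j}\frac{(v_i-v_j)^2}{r_{ij}^2}.$$

The quadratic form $L_x$ is the Hessian of $-\log\Delta$. A probability measure is *$W$-warm* if its density with respect to the stationary distribution is at most $W$.

The symbols $C_0,c_0$ denote positive absolute constants, and $C,c$ denote positive constants depending only on $b_1/b_0$. Their values may change between lines.

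### 2.2 Approximate Factor Model

The observations satisfy

$$Y_l=\mathrm UZ_l+\epsilon_l,\qquad Z_l\sim N_k(0,\Lambda),\qquad \epsilon_l\sim N_p(0,\Sigma_e),\qquad l=1,\dots,n,$$

where all $Z_l$ and $\epsilon_l$ are independent and $\mathrm U$ has orthonormal columns. Given the common component, the likelihood of $\Sigma_e$ depends only on

$$S=\sum_{l=1}^n(Y_l-\mathrm UZ_l)(Y_l-\mathrm UZ_l)^T .$$

Throughout, *posterior* means the law of $\Sigma_e$ given $S$. This is the full conditional in the factor model, and the entire posterior when there are no factors.

### 2.3 Maximal Correlation

The maximal correlation $\rho$ of two random elements $x$ and $P$ is the supremum of $\operatorname{Corr}(f(x),g(P))$ over square-integrable $f$ and $g$. Equivalently,

$$\rho^2=\sup_f\frac{\operatorname{Var}\,\mathbb E[f(x)\mid P]}{\operatorname{Var}f(x)}=\sup_g\frac{\operatorname{Var}\,\mathbb E[g(P)\mid x]}{\operatorname{Var}g(P)}. \tag{1}$$

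Bounded functions suffice in both suprema.

## 3 Prior Specification and Posterior Computation

### 3.1 Prior Specification

The prior of Kim and Lee (2026) is

$$\pi(\Sigma_e)\propto|\Sigma_e|^{-\nu_0}\operatorname{etr}\big(-\tfrac\psi2\Sigma_e^{-1}\big)\,I(b_0I_p\preceq\Sigma_e\preceq b_1I_p). \tag{2}$$

Let $\Omega=\Sigma_e^{-1}$ and $\mathcal K=\{\Omega:b_1^{-1}I_p\prec\Omega\prec b_0^{-1}I_p\}$. The Jacobian of inversion is $|\Omega|^{-p-1}$, so the posterior density of $\Omega$ on $\mathcal K$ is

$$\pi_S(\Omega)\propto|\Omega|^{m/2}\operatorname{etr}\big\{-\tfrac12(S+\psi I_p)\Omega\big\},\qquad m=n+2(\nu_0-p-1). \tag{3}$$

We write $\mathbb E_S$ and $\operatorname{Var}_S$ for moments under $\pi_S$.

### 3.2 Posterior Sampling

Write $\Omega=P\operatorname{diag}(x)P^T$, with $P$ orthogonal and

$$x\in\mathcal C=\{b_0^{-1}>x_1>\dots>x_p>b_1^{-1}\}.$$

The eigenvalues of $\Sigma_e$ are the $1/x_i$. Define

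$$M=P^TSP,\qquad t=(M_{11},\dots,M_{pp})^T,\qquad N=\max_{i<j}|M_{ij}|.$$

The Jacobian of the spectral decomposition is $\Delta(x)$. One iteration of the alternating sampler therefore consists of two steps.

1. Given $x$, draw $P$ from the density proportional to $\exp(-x^Tt/2)$ with respect to Haar measure.
2. Given $P$, draw $x\in\mathcal C$ from

$$\mu_t(dx)\propto\Delta(x)\prod_{i=1}^px_i^{m/2}e^{-(t_i+\psi)x_i/2}\,dx. \tag{4}$$

The eigenvalues form a reversible Markov chain with positive semidefinite operator $Kf=\mathbb E_S[\mathbb E_S[f\mid P]\mid x]$. Its spectral gap is

$$\gamma(S)=\inf_f\frac{\mathbb E_S\operatorname{Var}_S(f(x)\mid P)}{\operatorname{Var}_Sf(x)}=1-\rho^2, \tag{5}$$

and $1/\gamma(S)$ is its relaxation time. For a Borel set $B\subset\mathcal C$, the stationary probability of a move from $B$ to its complement is

$$Q(B)=\mathbb E_S[g_B(1-g_B)],\qquad g_B=\pi_S(x\in B\mid P)=\mu_t(B).$$

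Kim and Lee (2026) leave the eigenvalues unordered. Step 2 then conditions only on the unordered set of eigenvector axes. This can only increase $Q(B)$ and the numerator in (5), so all our upper bounds on relaxation times, mixing times and risk ratios cover that version as well.

We analyze exact draws in both steps. An implementation replaces them with Givens rotations and slice updates, whose cost is a separate question; see Qin, Ju and Wang (2023) for comparisons between exact and inexact Gibbs steps.

## 4 Theoretical Results

We use two conditions.

**A1.** $p\ge2$, $n\ge3$, $\nu_0>p$, $\psi\ge0$ and $0<b_0<b_1<\infty$.

**A2.** $\Sigma_e$ is drawn from (2), and $S=\sum_{l=1}^n\epsilon_l\epsilon_l^T$ with $\epsilon_l\mid\Sigma_e$ i.i.d. $N_p(0,\Sigma_e)$.

Condition A1 contains the full hyperparameter range of Kim and Lee (2026) and implies $m\ge n/3$. It imposes no relation between $n$ and $p$. Condition A2 describes every iteration of the full factor model sampler in stationarity, provided the data come from the model and the hyperparameters do not depend on the data. We write $\mathbb E$ for expectation under A2.

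The first result holds for every data set.

**Lemma 4.1.** *Assume A1 and let $S\succeq0$. Let $B\subset\mathcal C$ have posterior probability $s\in(0,1/2]$, and put $F=\{1/3<g_B<2/3\}$. Then $\pi_S(F)\le\frac92Q(B)$. If $Q(B)\le s/6$, then also*

$$s\sqrt{m\log(1/s)}\le\frac{C_0}{b_0}\sqrt{\log p}\;\mathbb E_S[N\,\mathbf 1_F].$$

Thus a set of spectra can trap the chain only if $P^TSP$ has large off-diagonal entries on the event $F$. No eigenvalue gap appears in the bound. Under A2 these entries have standard deviation of order $\sqrt n$, which leads to the main theorem.

**Theorem 4.2.** *Assume A1 and A2, and let $e^{-(n+p)}\le\delta\le1/2$. With probability at least $1-\delta$ over $S$, both statements below hold.*

*(i) The relaxation time satisfies*

$$\frac1{\gamma(S)}\le C\Big\{1+\frac{n+p}{m}\,\log p\,\log\frac p\delta\Big\}.$$

*(ii) For all $W\ge1$ and $\eta\in(0,1/2]$, the chain started from any $W$-warm distribution is within total variation distance $\eta$ of the posterior after*

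$$\tau\ge C\log^4\frac{pW}{\eta\delta}$$

*iterations.*

For fixed $\delta$, part (i) gives a relaxation time $O(\log^2p)$ whenever $n+\nu_0-p$ is at least a constant multiple of $p$. By (5), no function of the spectrum, even one chosen after seeing the data, then has more than a fraction $1-c/\log^2p$ of its variance explained by the eigenvectors. Part (ii) needs no such restriction, so it includes a diffuse prior with $p/n\to\infty$.

For a functional chosen in advance, the logarithms and the dependence on $b_1/b_0$ both disappear.

**Theorem 4.3.** *Assume A1 and A2. For every square-integrable function $f$ of the eigenvalues of $\Sigma_e$,*

$$\mathbb E\operatorname{Var}(f\mid S,P)\le\mathbb E\operatorname{Var}(f\mid S)\le\Big(1+\frac nm\Big)\mathbb E\operatorname{Var}(f\mid S,P).$$

*In particular, the factor is at most $2$ when $\nu_0\ge p+1$.*

The two quantities are the Bayes risks for $f$ under squared loss, with and without an oracle that reveals all the eigenvectors. When $\nu_0\ge p+1$, the prior is log-concave in $\Omega$ and the oracle at most halves the risk. No smoothness is assumed, so $f$ may be the condition number or the number of eigenvalues above a threshold.

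The next two theorems do not use A2.

**Theorem 4.4.** *Assume A1 and let $S\succeq0$ be arbitrary.*

*(i) We have $1/\gamma(S)\le C_0\{1+\|S\|^2\log p/(mb_0^2)\}$.*

*(ii) Let $\theta=(b_0^{-1}-b_1^{-1})\|S\|$. If $p\ge8$ and $\theta\le p/4$, then $\gamma(S)\ge1-4\theta^2/p^2\ge3/4$.*

Suppose that $p/n\to\infty$ and that $S$ is formed from Gaussian errors with any covariance bounded by $b_1I_p$. Then $\|S\|\le b_1p(1+o_P(1))$. Part (ii) therefore applies with probability tending to one when $b_1/b_0<5/4$.

With complex Gaussian errors, as in frequency-domain factor analysis, the analogue of (3) is a density on Hermitian matrices. Here the worst case can be determined exactly.

**Theorem 4.5.** *Let $\alpha>0$ and let $A\succeq0$ be Hermitian. Consider the density proportional to $|\Omega|^\alpha\operatorname{etr}(-A\Omega)$ on Hermitian matrices with $b_1^{-1}I_p\prec\Omega\prec b_0^{-1}I_p$. Its alternating sampler has spectral gap at least $1/2$. For each $\alpha$, the infimum of the gap over $p$, $A$, $b_0$ and $b_1$ equals $1/2$.*

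The SIW prior cancels the Jacobian $\Delta$, which makes the eigenvalues independent. The last theorem shows the effect of this change.

**Theorem 4.6.** *Let $\Sigma_e$ have Haar distributed eigenvectors and, independently, i.i.d. eigenvalues with a fixed density on $[b_0,b_1]$. Use this prior in place of (2), both in A2 and in the sampler. There are a constant $C_1$, depending only on that density, and functions $f_p$ of the eigenvalues such that, for every $n$,*

$$\lim_{p\to\infty}\mathbb E\operatorname{Var}(f_p\mid S)=1,\qquad \mathbb E\operatorname{Var}(f_p\mid S,P)\le\frac{C_1}n .$$

*Moreover, for every $\delta\in(0,1)$,*

$$\liminf_{p\to\infty}\mathbb P\Big(\gamma(S)\le\frac{2C_1}{n\delta}\Big)\ge1-\delta .$$

Hence neither Theorem 4.3 nor Theorem 4.4(ii) extends to the truncated SIW prior, however tight the bounds are. Eigenvalue repulsion is usually regarded as a defect of the inverse-Wishart prior, but removing it has a computational cost.

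## 5 Conclusion

Under a truncated inverse-Wishart prior, the eigenvectors reveal little about the eigenvalues beyond what the data reveal. Splitting the update of $\Sigma_e$ into these two blocks costs polylogarithmically many iterations for typical real data. For all complex data, the relaxation time is at most two.

Two limitations remain. For arbitrary real data we prove a dimension-free gap only under the condition of Theorem 4.4(ii), and otherwise only the polynomial bound of Theorem 4.4(i). We conjecture that a dimension-free gap always holds. Also, our results concern exact block updates of $\Sigma_e$. They do not bound the mixing time of the full sampler over $(\mathrm U,\Lambda,Z,\Sigma_e)$.

## Appendix A. Known Inequalities

In F1 and F2, $\mu\propto e^{-V}$ is a probability measure on an open convex subset of a Euclidean space, and $V$ is $C^2$.

**F1** (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000). If $\nabla^2V\succ0$, then for locally Lipschitz $h\in L^2(\mu)$,

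$$\operatorname{Var}_\mu h\le\mathbb E_\mu[\nabla h^T(\nabla^2V)^{-1}\nabla h].$$

**F2** (Bakry and Ledoux, 1996; Caffarelli, 2000; with the co-area formula). If $\nabla^2V\succeq\kappa I$ with $\kappa>0$, then for Lipschitz $u$,

$$\sqrt\kappa\int\mathcal I\big(\mu(u>z)\big)\,dz\le\mathbb E_\mu\|\nabla u\|.$$

Here $\mathcal I$ is the Gaussian isoperimetric function. It is symmetric about $1/2$, and on $(0,1/2]$ it is increasing with $\mathcal I(s)\ge c_0s\sqrt{\log(1/s)}$. If the domain and the density are bounded, smooth approximation and Fatou's lemma extend the inequality to $u\in W^{1,1}$.

**F3** (Prékopa, 1973). Marginals of log-concave functions are log-concave.

**F4** (Lawler and Sokal, 1988; Lovász and Simonovits, 1993). Let $K$ be reversible with respect to a nonatomic law $\pi$, and put

$$\Phi_s=\inf_{s<\pi(B)\le1/2}\frac{Q(B)}{\pi(B)}.$$

The spectral gap is at least $\Phi_0^2/8$. For the lazy chain $\tilde K=(I+K)/2$, a $W$-warm law $\nu$ and $0<s<1/2$,

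$$d_{\rm TV}(\nu\tilde K^\tau,\pi)\le Ws+W\exp(-\tau\Phi_s^2/8).$$

We also record the Hessian of $-\log\pi_S$ in a symmetric direction $H$:

$$\tfrac m2\operatorname{tr}(\Omega^{-1}H\Omega^{-1}H)\ge\tfrac12mb_0^2\|H\|_F^2. \tag{6}$$

## Appendix B. Lemmas on the Conditional Distributions

The negative log-density of $\mu_t$ has Hessian $L_x(v)+\frac m2\sum_iv_i^2/x_i^2$ for every $t\in\mathbb R^p$. This convexity is standard for log-gases (Bourgade, Erdős and Yau, 2014; Baslingker, Krishnapur and Madiman, 2024). Put $\bar r_{ij}=(\int r_{ij}^2\,d\mu_t)^{1/2}$.

**Lemma B.1.** *For bounded $f$, the smooth function $G(t)=\int f\,d\mu_t$ satisfies*

$$\sum_{i<j}\frac{(\partial_iG-\partial_jG)^2}{\bar r_{ij}^2}\le\frac14\operatorname{Var}_{\mu_t}f .$$

*Proof.* For real numbers $a_{ij}$, let $h(x)=\sum_{i<j}a_{ij}r_{ij}$. By Cauchy–Schwarz,

$$(v^T\nabla h)^2\le L_x(v)\sum_{i<j}a_{ij}^2r_{ij}^2\quad\text{for all }v.$$

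Thus F1 gives $\operatorname{Var}_{\mu_t}h\le\sum a_{ij}^2\bar r_{ij}^2$. Since $\partial_iG=-\frac12\operatorname{Cov}_{\mu_t}(f,x_i)$,

$$\Big\{\sum_{i<j}a_{ij}(\partial_iG-\partial_jG)\Big\}^2=\tfrac14\operatorname{Cov}_{\mu_t}(f,h)^2\le\tfrac14\operatorname{Var}_{\mu_t}(f)\sum_{i<j}a_{ij}^2\bar r_{ij}^2 .$$

Take $a_{ij}=(\partial_iG-\partial_jG)/\bar r_{ij}^2$. ∎

The next lemma replaces $\bar r_{ij}$ by $r_{ij}$. A second-moment bound is unavailable, because $\int r_{i,i+1}^{-2}\,d\mu_t=\infty$.

**Lemma B.2.** *If $\omega_{ij}\ge0$ and $\sum_{i<j}\omega_{ij}\le1$, then*

$$\int\Big(\sum_{i<j}\omega_{ij}\frac{\bar r_{ij}^2}{r_{ij}^2}\Big)^{1/2}d\mu_t\le C_0\sqrt{\log p}.$$

*Proof.* Fix $i<j$. The density (4) remains log-concave after division by $r_{ij}$. By F3, the variable $r_{ij}/\bar r_{ij}$ has density $z\phi(z)$ on $(0,\infty)$, where $\phi$ is log-concave and $\int z\phi=\int z^3\phi=1$.

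We claim that $\phi\le11e^4$ on $(0,1/4)$. Since $\int_{1/4}^{1/2}z\,dz=3/32$, some $z_1\in[1/4,1/2]$ has $\phi(z_1)\le11$. If $\phi(z_0)>11e^4$ for some $z_0<1/4$, log-concavity gives $\phi(z)\le11e^{-8(z-1/2)}$ for $z\ge1/2$. Then

$$1=\int z^3\phi\le\frac14+11\int_{1/2}^\infty z^3e^{-8(z-1/2)}\,dz<\frac14+\frac{11}{25},$$

a contradiction.

Consequently $R_{ij}=\bar r_{ij}/r_{ij}$ satisfies $\mu_t(R_{ij}>z)\le301/z^2$ for $z\ge4$. The same bound is trivial for $0<z<4$. Integrating this tail gives

$$\int\min(R_{ij},p)^2\,d\mu_t\le1+602\log p,\qquad\int(R_{ij}-p)_+\,d\mu_t\le\frac{301}p .$$

Finally,

$$\Big(\sum\omega_{ij}R_{ij}^2\Big)^{1/2}\le\Big(\sum\omega_{ij}\min(R_{ij},p)^2\Big)^{1/2}+\sum\sqrt{\omega_{ij}}\,(R_{ij}-p)_+ .$$

Integrate, using Jensen's inequality and $\sum\sqrt{\omega_{ij}}\le p$. ∎

The last lemma is a form of the criterion of Chen et al. (2022) and Gu, Shi and Tian (2026). We include its proof for completeness.

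**Lemma B.3.** *Let $(x,P)$ have density proportional to $\exp\{-V(x)-x^TT(P)\}$, where $x\in\mathcal C$, $T$ is bounded and $\nabla^2V\succ0$. If $\operatorname{Cov}(T\mid x)\preceq\beta\nabla^2V(x)$ for all $x$, with $0\le\beta<1$, then $\rho^2\le\beta$.*

*Proof.* Put $J=\operatorname{Cov}(T\mid x)$. The negative log-density of $x$ has Hessian $\nabla^2V-J\succ0$, and $J\preceq\frac\beta{1-\beta}(\nabla^2V-J)$.

For bounded $g(P)$, let $h(x)=\mathbb E[g\mid x]$. Then $\nabla h=-\operatorname{Cov}(g,T\mid x)$, so

$$(v^T\nabla h)^2\le(v^TJv)\operatorname{Var}(g\mid x)\quad\text{for all }v.$$

By F1,

$$\operatorname{Var}h\le\frac\beta{1-\beta}\,\mathbb E\operatorname{Var}(g\mid x)=\frac\beta{1-\beta}(\operatorname{Var}g-\operatorname{Var}h).$$

Thus $\operatorname{Var}h\le\beta\operatorname{Var}g$, and (1) applies. ∎

## Appendix C. Proofs of the Main Results

### C.1 Proof of Lemma 4.1

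The passage from a gradient bound to an isoperimetric comparison follows the pattern of Ledoux (1994). The gradient bound itself is specific to spectral coordinates.

Write $g=g_B$. On $F$ we have $g(1-g)>2/9$, which proves the first assertion.

**Step 1: The gradient of $g$.** Let $G(t)=\mu_t(B)$. The vector $t$ does not depend on the signs of the columns of $P$. Hence $g=G(t)$ is a smooth function of $\Omega$ wherever the spectrum is simple.

Perturb $\Omega$ in the direction $PHP^T$, with $H$ symmetric. The $i$th column $P_i$ has derivative $\sum_{j\ne i}H_{ij}P_j/(x_i-x_j)$. Therefore

$$\dot t_i=2\sum_{j\ne i}\frac{M_{ij}H_{ij}}{x_i-x_j},\qquad\dot g=2\sum_{i<j}M_{ij}H_{ij}\frac{\partial_iG-\partial_jG}{r_{ij}} .$$

It follows that

$$\|\nabla g\|_F^2=2\sum_{i<j}M_{ij}^2\frac{(\partial_iG-\partial_jG)^2}{r_{ij}^2}\le2N^2\sum_{i<j}\omega_{ij}\frac{\bar r_{ij}^2}{r_{ij}^2},\qquad\omega_{ij}=\frac{(\partial_iG-\partial_jG)^2}{\bar r_{ij}^2}.$$

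By Lemma B.1, $\sum\omega_{ij}\le1$. The quantities $N$, $\omega_{ij}$ and $\bar r_{ij}$ depend only on $P$, and $x\mid P\sim\mu_t$. Lemma B.2 now gives

$$\mathbb E_S\big[\|\nabla g\|_F\mid P\big]\le C_0N\sqrt{\log p}. \tag{7}$$

**Step 2: Regularity.** The matrices with a repeated eigenvalue form a closed set that is a finite union of submanifolds of codimension at least two. Almost every line in each coordinate direction misses this set, and $g$ is smooth along such lines.

The density (3) is bounded above and away from zero on $\mathcal K$. Since $N\le\|S\|$, inequality (7) shows that $\nabla g$ is Lebesgue integrable on $\mathcal K$. The characterization of Sobolev functions by absolute continuity on lines gives $g\in W^{1,1}(\mathcal K)$. Thus

$$u=\min\{\max(g,1/3),2/3\}$$

belongs to $W^{1,1}(\mathcal K)$, with $\nabla u=\mathbf 1_F\nabla g$ almost everywhere.

**Step 3: Isoperimetry.** For $z\in(1/3,2/3)$ we have $|\mathbf 1\{g>z\}-g|\le3g(1-g)$. Since $\mathbb E_Sg=s$ and $Q(B)\le s/6$,

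$$|\pi_S(g>z)-s|\le3Q(B)\le s/2 .$$

Hence $\pi_S(u>z)\in[s/2,3/4]$ and $\mathcal I(\pi_S(u>z))\ge\mathcal I(s/2)$. By F2 and (6),

$$c_0b_0\,s\sqrt{m\log(1/s)}\le\mathbb E_S[\|\nabla g\|_F\mathbf 1_F].$$

The event $F$ depends only on $P$, so (7) completes the proof. ∎

### C.2 Proof of Theorem 4.2

**Step 1: The size of $N$.** Under A2, the law of $\Omega$ given $S$ is $\pi_S$. Given $\Omega$, the vectors $P^T\epsilon_l$ are i.i.d. $N_p(0,\operatorname{diag}(x)^{-1})$. Thus

$$M_{ij}=(x_ix_j)^{-1/2}\sum_{l=1}^n\xi_{li}\xi_{lj}, \tag{8}$$

where the $\xi_{li}$ are independent standard normal variables and $(x_ix_j)^{-1/2}\le b_1$. Bernstein's inequality (Vershynin, 2018) gives, for $i<j$,

$$\mathbb P(|M_{ij}|>b_1z)\le2\exp\{-c_0\min(z^2/n,z)\}.$$

For a sufficiently small absolute constant $c_1>0$, summing over pairs shows that

$$\zeta=c_1\min\Big\{\frac{N^2}{nb_1^2},\frac N{b_1}\Big\}\quad\text{satisfies}\quad\mathbb Ee^\zeta\le p^2 .$$

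Also, $\|S\|^{1/2}\le\sqrt{b_1}\{\sqrt n+\sqrt p+\sqrt{2\log(2/\delta)}\}$ with probability at least $1-\delta/2$, by the standard bound for the norm of a Gaussian matrix. Markov's inequality and $\delta\ge e^{-(n+p)}$ show that, with probability at least $1-\delta$,

$$\mathbb E_Se^\zeta\le D:=2p^2/\delta,\qquad\|S\|\le C_0b_1(n+p). \tag{9}$$

Fix such an $S$. The definition of $\zeta$ and the bound $N\le\|S\|$ give both

$$N\le C_0b_1(\sqrt{n\zeta}+\zeta)\qquad\text{and}\qquad N\le C_0b_1\sqrt{(n+p)\zeta}.$$

Let $F$ be any event with $q=\pi_S(F)>0$, and put $y=\log(D/q)\ge1$. By Jensen's inequality, $\mathbb E_S[\zeta\mid F]\le y$. Hence

$$\mathbb E_S[N\mathbf 1_F]\le C_0b_1\,q\sqrt{y\{n+\min(y,p)\}}. \tag{10}$$

**Step 2: Conductance.** Let $B$ have probability $s\in(0,1/2]$, and suppose that $Q(B)\le s/6$. Take $F$ as in Lemma 4.1, which forces $q>0$. That lemma and (10) yield

$$s\sqrt{m\log(1/s)}\le Cq\sqrt{y\{n+\min(y,p)\}\log p}. \tag{11}$$

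We first bound $y$. Since $n+y\le6my$ and $y\le\sqrt{D/q}$, inequality (11) implies

$$s\le Cqy\sqrt{\log p}\le C\sqrt{qD\log p}.$$

Thus $D/q\le CD^2s^{-2}\log p$, and so $y\le C\ell_s$, where $\ell_s=\log\{p/(\delta s)\}$.

Now substitute this bound into (11). Use $\ell_s\le C_0\log(p/\delta)\log(1/s)$ and $q\le\frac92Q(B)$ to obtain

$$\Big(\frac s{Q(B)}\Big)^2\le C\Big\{1+\frac{n+\min(\ell_s,p)}m\log p\,\log\frac p\delta\Big\}. \tag{12}$$

This also holds when $Q(B)>s/6$. Part (i) follows from (12) and F4.

**Step 3: Warm starts.** Let $\ell=\log\{pW/(\eta\delta)\}$ and $s_0=\eta^2/W^2$. For $s>s_0$ we have $\ell_s\le2\ell$. Since $m\ge n/3\ge1$, inequality (12) gives $\Phi_{s_0}^2\ge c/\ell^3$. By F4, the lazy chain is within total variation distance $2Ws_0$ of stationarity once $\tau\ge C\ell^4$.

Let $f$ be the initial density minus one, so that $|f|\le W$. The operators $K$ and $\tilde K$ commute, and $0\preceq K\preceq\tilde K$. Therefore

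$$\|K^\tau f\|_1^2\le\|K^\tau f\|_2^2\le\|\tilde K^\tau f\|_2^2\le W\|\tilde K^\tau f\|_1\le4W^2s_0=4\eta^2 .$$

The law of $x$ is thus within distance $\eta$ of its posterior. Drawing $P$ given $x$ gives the same bound for $\Sigma_e$. ∎

### C.3 Proof of Theorem 4.3

The first inequality is the law of total variance. For the second, we may assume by approximation in $L^2$ that $f$ is bounded. Under the joint law in A2, define

$$g=\mathbb E[f\mid S,P]=\int f\,d\mu_t,\qquad h(x)=\mathbb E[g\mid x].$$

Since $g-h$ is orthogonal to all functions of $x$,

$$\mathbb E\operatorname{Var}(f\mid S,P)=\|f-g\|_2^2=\|f-h\|_2^2+\|g-h\|_2^2. \tag{13}$$

By (8), given $x$, the $t_i$ are independent and distributed as $\chi_n^2/x_i$. As $g$ is a bounded function of $t$, the function $h$ extends smoothly to $(0,\infty)^p$, and $\partial_ih=-\operatorname{Cov}(g,t_i/2\mid x)$. Since $\operatorname{Var}(t_i/2\mid x)=n/(2x_i^2)$, Bessel's inequality gives

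$$\frac2n\sum_ix_i^2(\partial_ih)^2\le\operatorname{Var}(g\mid x). \tag{14}$$

As a function of $\Omega$, $h$ is Lipschitz on $\mathcal K$, with gradient $P\operatorname{diag}(\partial_1h,\dots,\partial_ph)P^T$ almost everywhere. The inverse of the Hessian in (6) is the quadratic form $H\mapsto\frac2m\operatorname{tr}(\Omega H\Omega H)$. Applying F1 to $\pi_S$ gives

$$\operatorname{Var}_Sh\le\frac2m\,\mathbb E_S\sum_ix_i^2(\partial_ih)^2 .$$

Averaging over $S$ and using (14), we obtain $\mathbb E\operatorname{Var}(h\mid S)\le(n/m)\|g-h\|_2^2$.

The map $f\mapsto\{\mathbb E\operatorname{Var}(f\mid S)\}^{1/2}$ is a seminorm bounded by $\|f\|_2$. Consequently,

$$\{\mathbb E\operatorname{Var}(f\mid S)\}^{1/2}\le\|f-h\|_2+\sqrt{n/m}\,\|g-h\|_2\le\sqrt{1+n/m}\;\|f-g\|_2,$$

by Cauchy–Schwarz and (13). ∎

### C.4 Proof of Theorem 4.4

For (i), use $N\le\|S\|$ in Lemma 4.1. Every $B$ of probability $s\le1/2$ then satisfies either $Q(B)>s/6$ or

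$$s\sqrt m\le C_0b_0^{-1}\|S\|\sqrt{\log p}\;Q(B).$$

The claim follows from F4.

For (ii), we may take $P\in SO(p)$, because column signs do not affect $t$. With the Frobenius metric, $SO(p)$ has Ricci curvature $(p-2)/4$. The Bakry–Émery criterion states that a density $e^{-U}$ with $\operatorname{Ric}+\nabla^2U\succeq\kappa>0$ satisfies $\operatorname{Var}h\le\kappa^{-1}\mathbb E\|\nabla h\|^2$ (Anderson, Guionnet and Zeitouni, 2010, Section 4.4 and Appendix F).

Let $w=b_0^{-1}-b_1^{-1}$, $X=\operatorname{diag}(x)$ and $U(P)=\frac12\operatorname{tr}(XM)$. For symmetric $A$ and any $\Xi$, the commutator satisfies

$$\|[A,\Xi]\|_F\le\{\lambda_{\max}(A)-\lambda_{\min}(A)\}\|\Xi\|_F .$$

Along a geodesic $z\mapsto Pe^{z\Xi}$, with $\Xi$ antisymmetric, we have $\dot M=[M,\Xi]$. Hence

$$|\ddot U|=\tfrac12\big|\operatorname{tr}([\Xi,X][M,\Xi])\big|\le\tfrac12w\|S\|\,\|\Xi\|_F^2=\tfrac\theta2\|\Xi\|_F^2 .$$

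Since $(p-2)/4-\theta/2\ge p/16$, the criterion holds for the law of $P$ given $x$ with $\kappa=p/16$.

Let $v^\circ$ be the vector $v$ with its mean subtracted. The gradient of $v^Tt/2$ on $SO(p)$ has norm

$$\tfrac12\|[\operatorname{diag}(v^\circ),M]\|_F\le\tfrac12\|S\|\,\|v^\circ\|.$$

Also $L_x(v)\ge w^{-2}\sum_{i<j}(v_i-v_j)^2=p\|v^\circ\|^2/w^2$. Therefore

$$\operatorname{Var}_S(v^Tt/2\mid x)\le\frac{4\|S\|^2\|v^\circ\|^2}p\le\frac{4\theta^2}{p^2}L_x(v).$$

Apply Lemma B.3 with $T=t/2$ and $\beta=4\theta^2/p^2$. ∎

### C.5 Proof of Theorem 4.5

**The bound.** The Hermitian Jacobian is $\Delta(x)^2$. The joint law of $(x,P)$ therefore has the form in Lemma B.3, with $T$ the diagonal of $P^*AP$ and

$$v^T\nabla^2V(x)v=2L_x(v)+\alpha\sum_iv_i^2/x_i^2 .$$

Let $\Theta(x)=\int\exp(-x^TT(P))\,dP$, integrated over the unitary group. Then $\operatorname{Cov}(T\mid x)=\nabla^2\log\Theta$.

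We use the following theorem of Baryshnikov (2001). For Haar unitary $P$, let $x^{(j)}$ be the spectrum of the leading $j\times j$ submatrix of $P\operatorname{diag}(x)P^*$. Then $(x^{(1)},\dots,x^{(p-1)})$ is uniform on the polytope

$$x_i^{(j+1)}\ge x_i^{(j)}\ge x_{i+1}^{(j+1)},\qquad1\le i\le j<p,\qquad x^{(p)}=x,$$

whose volume is $\Delta(x)/\prod_{j<p}j!$.

By unitary invariance, we may take $A$ diagonal. Since $\Omega_{jj}=\sum_ix_i^{(j)}-\sum_ix_i^{(j-1)}$, the quantity $\operatorname{tr}(A\Omega)$ is linear in the whole array. Up to a constant, $\Delta\Theta$ is thus a marginal of a log-linear function restricted to a convex cone. By F3 it is log-concave, which means that

$$\operatorname{Cov}(T\mid x)\preceq L_x\preceq\tfrac12\nabla^2V(x).$$

Lemma B.3 gives $\rho^2\le1/2$.

**Sharpness.** Maximal correlation is lower semicontinuous under weak convergence, because it is a supremum over bounded continuous functions. Letting $b_0\to0$ and $b_1\to\infty$, it suffices to treat the untruncated law.

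Take $A=E_a^{-2}$, where $E_a=\operatorname{diag}(1,a,\dots,a)$. Then $\Omega=E_a\mathcal WE_a$, and $\mathcal W$ has density proportional to $|\mathcal W|^\alpha\operatorname{etr}(-\mathcal W)$. By the Bartlett decomposition,

$$\mathcal W_{11}\sim\operatorname{Gamma}(p+\alpha),\qquad R=\sum_{j\ge2}|\mathcal W_{j1}|^2/\mathcal W_{11}\sim\operatorname{Gamma}(p-1)$$

are independent. As $a\to0$, first-order perturbation of the simple top eigenvalue gives, almost surely,

$$x_1\to\mathcal W_{11},\qquad a^{-2}(1-|P_{11}|^2)\to R/\mathcal W_{11}.$$

Computing the correlation between the logarithms of these limits, we obtain

$$\liminf_{a\to0}\rho^2\ge\frac{\operatorname{Var}\log\mathcal W_{11}}{\operatorname{Var}\log\mathcal W_{11}+\operatorname{Var}\log R}.$$

Both variances are $(1+o(1))/p$ as $p\to\infty$, so the ratio tends to $1/2$. ∎

### C.6 Proof of Theorem 4.6

Let $d_1,\dots,d_p$ be the i.i.d. eigenvalues of $\Sigma_e$. Choose a quadratic polynomial $\varphi$ with

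$$\mathbb E\varphi(d_1)=\mathbb E\,d_1\varphi(d_1)=0,\qquad\mathbb E\varphi(d_1)^2=1,$$

and put $f_p=p^{-1/2}\sum_i\varphi(d_i)$.

**With the eigenvectors.** Label the eigenvectors in the same order as the $d_i$. The pairs $(d_i,t_i)$ are then i.i.d., with $t_i\mid d_i\sim d_i\chi_n^2$. The estimator $p^{-1/2}\sum_i\mathbb E[\varphi(d_i)\mid t_i]$ is symmetric in $t$, so it can be computed from $(S,P)$ under any labeling. If $L$ is the Lipschitz constant of $\varphi$ on $[b_0,b_1]$, then

$$\mathbb E\operatorname{Var}(f_p\mid S,P)\le\mathbb E\operatorname{Var}(\varphi(d_1)\mid t_1)\le L^2\,\mathbb E(d_1-t_1/n)^2\le\frac{2L^2b_1^2}n. \tag{15}$$

Set $C_1=2L^2b_1^2$.

**Without the eigenvectors.** By orthogonal invariance, the law of the spectrum given the errors depends only on the eigenvalues of $S$. These are determined by the $n\times n$ Gram matrix $\Gamma=(\epsilon_l^T\epsilon_{l'})$. Hence $f_p$ has the same conditional law given $S$ as given $\Gamma$. We can write

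$$\Gamma=\sum_{i=1}^pd_iz_iz_i^T,$$

where the $z_i$ are i.i.d. $N_n(0,I_n)$ and independent of the $d_i$.

The i.i.d. vectors $(\varphi(d_i),d_iz_iz_i^T)$ have finite second moments, and their two components are uncorrelated. A sum of $n$ of them has a density. Indeed, its first component has a density, and its second has a density on symmetric matrices conditionally on the $d_i$.

Prokhorov's theorem states that the central limit theorem for i.i.d. square-integrable vectors holds in total variation if some partial sum has a density (see Bally and Caramellino, 2016). Thus, for fixed $n$, the pair $(f_p,(\Gamma-\mathbb E\Gamma)/\sqrt p)$ converges in total variation to a pair of independent Gaussian variables. It follows that the conditional law of $f_p$ given $S$ converges to $N(0,1)$ in total variation, in probability.

Variance is lower semicontinuous under this convergence. Hence $\mathbb P(\operatorname{Var}_Sf_p\ge1-\eta)\to1$ for every $\eta>0$. Since $\mathbb E\operatorname{Var}_Sf_p\le\operatorname{Var}f_p=1$, we conclude that $\mathbb E\operatorname{Var}_Sf_p\to1$.

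Finally, (15) and Markov's inequality give $\mathbb E_S\operatorname{Var}_S(f_p\mid P)\le C_1/(n\delta)$ with probability at least $1-\delta$. Using $f_p$ in (5), with $\eta=1/2$, proves the bound on $\gamma(S)$. ∎
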